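# Characterizing basis-independent dequantization of algorithms with quantum state inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample and query (SQ) access to a vector can reveal exponentially more than copies of the corresponding quantum state. One may therefore ask whether dequantization rests on an unphysical oracle, and which classical access should replace it. We study these questions for dequantizations that do not rely on a special basis. The quantum algorithm is an arbitrary measurement of polynomially many copies of a pure state. The classical algorithm must estimate its acceptance probability on every input, to any inverse-polynomial accuracy, and we count data accesses rather than running time.

Suppose the state encodes polynomially many vectors of dimension $2^n$. We prove that if any classical oracle succeeds for even an exponentially small fraction of bases, then single-copy randomized measurements succeed in all bases, and so does SQ access. This happens exactly when the acceptance probability is approximately determined by the Gram matrix of the data and its overlaps with $2^{\mathrm{poly}(n)}$ fixed vectors. For $2^n\times2^n$ matrices, we prove that every SQ dequantization valid for such a fraction of row and column bases can be replaced by row sampling and inner product estimation. In both settings, dequantizability is equivalent to a low-rank condition on the Hessian of the acceptance probability. The main tool is a quantitative Sard theorem for exponentially large dimensions, proved with quantum recovery maps.

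## I. Introduction

Many quantum machine learning algorithms receive their data as copies of an amplitude-encoded state. Tang showed that several of them can be matched, up to polynomial overhead, by classical algorithms with sample and query (SQ) access to the amplitudes [2, 3]. These *dequantizations* now form a general framework for low-rank linear algebra [4], built on length-squared sampling [5].

Cotler, Huang and McClean [1] observed that SQ access can be exponentially stronger than the quantum input that it stands for. They proposed a criterion: a fair classical oracle should be efficiently simulable from copies of the state. They also suggested that some quantum advantages have been missed because SQ access violates this criterion. Quantum principal component analysis, for instance, has an exponential advantage over algorithms that receive only measurement data [6].

Further comparisons have mostly treated particular problems. Forrelation favors quantum states [7], while three-fold intersection [8] and low-degree testing [9] favor classical queries. Known dequantizations tolerate sampling errors [10], and their polynomial overhead has been determined in some cases [11]. In the query model, permutation symmetries rule out large speedups [12]. These results do not say which algorithms with state inputs can be dequantized, or when the extra strength of SQ access is needed.

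We settle both questions for lists of vectors, and the first for square matrices, when the dequantization survives a change of basis. The low-rank framework has this property, since its hypotheses are unitarily invariant. The quantum algorithm itself need not have any symmetry. We ask for its acceptance probability on all inputs and at all inverse-polynomial accuracies, and we count only accesses to the data.

For a state encoding polynomially many vectors, we prove that *all classical oracles are matched by measurement data* (Theorem 2). If some oracle with polynomially long queries and answers dequantizes an algorithm in a $2^{-\mathrm{poly}}$ fraction of bases, then random Clifford measurements of single copies dequantize it in every basis. These measurements meet the criterion of [1].

For a state encoding an exponentially large square matrix, we prove that *length-squared sampling is a complete method* (Theorem 3). Any SQ dequantization that works in a $2^{-\mathrm{poly}}$ fraction of row and column bases can be replaced by one fixed procedure, which samples rows and estimates inner products.

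For linear functions of a single state, the role of low rank is familiar from classical shadows and communication complexity [13–15]. The difficulty with many copies is that the acceptance probability is nonlinear. Lower bounds then constrain only its second derivatives, one point at a time. Theorem 1 turns these local constraints into a global description.

We first review the access models and prove this local-to-global theorem. We then treat lists of vectors and matrices, comment on measurement data, and close with a discussion.

## II. A brief review on classical access

Let $d=2^n$. The input is a matrix $X$ of Frobenius norm $\|X\|_2=1$, identified with the state $|X\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_1$ for the trace norm. Logarithms have base two.

An algorithm using $t=\mathrm{poly}(n)$ copies accepts with probability
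$$p(X)=\langle X|^{\otimes t}\,O\,|X\rangle^{\otimes t},\qquad 0\preceq O\preceq I .$$
We may assume that $t\ge2$ and that $O$ commutes with permutations of the copies. The gradient and complex Hessian of $p$ are
$$G(X)=\frac{\partial p}{\partial\bar X}=t\,\big(I\otimes\langle X|^{\otimes(t-1)}\big)O|X\rangle^{\otimes t},\qquad H_X=\frac{\partial G}{\partial X}.$$
Derivatives with respect to a complex variable always hold its conjugate fixed. Along a path, $\dot p=2\,\mathrm{Re}\langle\dot X|G(X)\rangle$. In particular $p$ is $2t$-Lipschitz on the unit ball. Also $\|H_X\|\le t^2$.

Throughout, "poly" means polynomial in $n$ and in the inverse of the accuracy under discussion. "Bounded" means bounded by a polynomial in $n$ alone.

**Definition 1 (SQ access [3, 4]).** SQ access to a vector provides, at unit cost, any entry, the norm, or an index drawn with probability proportional to the squared modulus of its entry. SQ access to a matrix is SQ access to each row and to the vector of row norms.

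**Definition 2 (Classical access).** A classical access is any oracle that knows $X$ exactly and exchanges classical messages with the algorithm. Shared randomness and unlimited computation are allowed. The cost is the total number of bits exchanged.

This includes the outcomes of any measurements with short descriptions. For estimating $p$ to accuracy $\epsilon$, it also includes SQ access. The oracle first rounds $X$ to $O(n+\log(1/\epsilon))$ bits per entry, which barely changes $p$, and then answers exactly for the normalized rounded vector.

**Definition 3 (Generic dequantization).** An access *dequantizes $p$ in the basis $U$* if a classical algorithm that knows $p$ and $U$ estimates $p(UX)$ within $\epsilon$, with probability at least $2/3$, for every $X$. The oracle is not told $U$.

The dequantization is *generic* if, for every $\epsilon$, this can be done at cost $q=\mathrm{poly}$ for a set of unitaries of Haar measure at least $2^{-q}$. For square matrices we use pairs $(U,V)$ and $p(UXV)$.

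**Definition 4 (Almost low rank).** A family of operators is *almost low rank* if, for every $\eta>0$, each member has at most $\mathrm{poly}(n,1/\eta)$ singular values above $\eta$.

## III. From local to global low rank

Low-rank derivatives say little about a general smooth function. For example, one can place a smooth bump, depending only on the overlap, around each of $2^{\Omega(d)}$ separated states. We show that the polynomials computed from few copies cannot behave in this way.

The result is a quantitative Sard theorem in the spirit of Yomdin [16], but its bound depends on the ambient dimension only through the number of qubits. It is also close in spirit to the conjecture of [9] that dense families of states cannot be tested.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $W$ act on $(\mathbb C^D)^{\otimes t}$, where $D\le2^\ell$ for an integer $\ell\ge1$, and let $T\ge\max(2,t,\|W\|)$. Put*
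$$u(x)=\big(I\otimes\langle x|^{\otimes(t-1)}\big)W|x\rangle^{\otimes t}.$$
*Let $0<\delta<1$. Let $\Omega$ be a set of unit vectors at which $\|u(x)\|\le1$ and the derivative $u'(x)$ has at most $r$ singular values above $\eta=c\delta^3/\ell^2$.*

*Then there is a set $\mathcal N$ of unit vectors, with $\log|\mathcal N|\le\mathrm{poly}(r,T,\ell,1/\delta)$, such that each $u(x)$ with $x\in\Omega$ lies within $\delta$ of some $\lambda\nu$, where $\nu\in\mathcal N$ and $|\lambda|\le1$.*

We use the following form of the Fawzi–Renner theorem [17].

**Lemma 1 (Recovery [18, Theorem 2.1]).** *For a finite-dimensional state $\rho_{ABC}$ there is a real $\theta$ such that the map*
$$\mathcal R(Y)=K(Y\otimes I_C)K^\dagger,\qquad K=\rho_{BC}^{1/2+i\theta}\big(\rho_B^{-1/2-i\theta}\otimes I_C\big),$$
*takes $\rho_{AB}$ to a state with squared fidelity at least $2^{-I(A:C|B)}$ with $\rho_{ABC}$. This map is a channel on the support of $\rho_B$, and $\mathcal R(\rho_B)=\rho_{BC}$.*

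The idea is to use $\mathcal R$ to make extra copies of $u(x)$. If $u$ takes too many values, this must introduce noise of large entropy. But the output still obeys the polynomial relation between $x$ and $u(x)$, and a low-rank derivative confines the noise to few directions.

The chain-rule argument below follows information-theoretic de Finetti proofs [19], and recovery maps were used to build extensions in [20]. The expansion in excited copies is that of Bogoliubov theory [21].

*Proof of Theorem 1.* Choose a maximal family $\{x_v\}_{v\in V}\subset\Omega$ such that $\|u(x_v)\|\ge\delta$ and the directions $z_v=u(x_v)/\|u(x_v)\|$ have pairwise squared overlaps at most $1-\delta^2$. These directions form the required set, with an arbitrary unit vector added if $V$ is empty. It remains to bound $|V|$. Set
$$\kappa=\frac{\eta^2}{T^6},\quad M=\Big\lceil\frac{T^{10}}{\eta^4}\Big\rceil,\quad \gamma=\frac{\kappa\delta^2}{128\ell},\quad k=\Big\lceil\frac{2\ell}{\gamma}\Big\rceil,\quad r'=r+1+\frac{T^5}{\eta^2}.$$
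Choose a polynomially large integer $m$ with
$$\delta^2m/8>2+M\ell+r'\log(km+1).\tag{1}$$
Suppose for a contradiction that $\log|V|\ge2(M+km)\ell+2$.

*Step 1: entropy grows with the number of copies.* Let $\rho_N$ be the uniform mixture of the states $|x_v\rangle^{\otimes M}|z_v\rangle^{\otimes N}$, and let $S_N$ be its entropy. We call the two factors the first and second registers. Strong subadditivity makes $S_N$ concave in $N$.

We have $\mathrm{tr}\,\rho_N^2\le1/|V|+(1-\delta^2)^N$. Thus $S_{N_*}\ge\log|V|-1$ at $N_*=\lceil\delta^{-2}\log|V|\rceil$. For $N\le km$, the dimension gives $S_N\le\frac12\log|V|-1$. By concavity,
$$S_N-S_{N-m}\ge\delta^2m/4\qquad(m\le N\le km).\tag{2}$$

*Step 2: recover $m$ copies.* Adjoin a system $A$ in the state $|x_v\rangle|z_v\rangle$. Its entropy conditioned on the two registers lies in $[0,2\ell]$, since the joint state is separable. Hence, for some $N\in\{m,2m,\ldots,km\}$, this conditional entropy falls by at most $\gamma$ between $N-m$ and $N$.

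Apply Lemma 1 to recover the last $m$ copies. Let $\sigma_v$ be the output on $|x_v\rangle^{\otimes M}|z_v\rangle^{\otimes(N-m)}$. Then $\mathbb E\sigma_v=\rho_N$, so each $\sigma_v$ is supported on vectors that are symmetric within each register. The formula for $\mathcal R$ gives $\operatorname{rank}\sigma_v\le D^m$. Monotonicity of the Holevo quantity and (2) give
$$\mathbb E\,S(\sigma_v)\ge\delta^2m/4.\tag{3}$$

A swap test between a factor of $A$ and a copy in the matching register never fails on the ideal state. On the recovered state it therefore fails with probability at most $1-2^{-\gamma}\le\gamma$. Consequently, on average over $v$,
$$\Pr[\text{a given copy in }\sigma_v\text{ is found orthogonal to its ideal state}]\le2\gamma.\tag{4}$$

Let $\widehat W$ be the average of $W_{1,i_2,\ldots,i_t}$ over distinct $i_2,\ldots,i_t\in\{2,\ldots,M\}$ in the first register. Denote the first copy in the second register by $*$, and put
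$$\mathcal D=(I-\mathrm{SWAP}_{1,*})\widehat W .$$
Each term of $\widehat W$ sends $x^{\otimes M}$ to $u(x)\otimes x^{\otimes(M-1)}$ plus an error of norm at most $T$. Errors from disjoint index sets are orthogonal, and two random index sets meet with probability at most $T^2/M$. The factor $I-\mathrm{SWAP}_{1,*}$ annihilates the main term. Since $\mathcal D$ is independent of $v$ and $\mathbb E\sigma_v=\rho_N$,
$$\mathbb E\,\mathrm{tr}(\mathcal D^\dagger\mathcal D\,\sigma_v)\le4T^4/M\le4\eta^2\kappa.\tag{5}$$

*Step 3: the noise lies in few directions.* Fix $v$ and drop it from the notation. Call a copy in the first register *excited* if it is orthogonal to $x$. Let $\psi$ purify $\sigma$. Let $\psi'$ and $\psi''$ be its projections onto at most $\kappa M/4$ and at most $\kappa M/4+t$ excited copies. Both numbers are at most $\kappa(M-2)$.

We use one estimate repeatedly. Suppose a vector is symmetric in at least $M-2$ copies and has at most $\kappa(M-2)$ excitations among them. Then its component in which $j$ specified ones are excited has relative norm at most $\kappa^{j/2}$.

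For $2\le j\le t$, take the component of $Wx^{\otimes t}$ in which $j$ is the only excited copy among $2,\ldots,t$. Regard it as a vector $\Gamma_j\in\mathbb C^D\otimes x^\perp$ on copies $1$ and $j$, or as a matrix. We have $\|\Gamma_j\|_2\le T$. By removing $z$ and the leading left singular vectors, we obtain a projector $\Pi$ of corank at most $r'$ with
$$\Pi z=0,\qquad\|\Pi u'(x)\|\le\eta,\qquad\|\Pi\Gamma_j\|\le\eta/T .$$

We will bound $a=\|\Pi_*\psi'\|$. Define
$$\phi=(|z\rangle\langle x|)_1\Pi_*\psi',\qquad\tilde\phi=\mathrm{SWAP}_{1,*}\,\phi .$$
Both vectors have norm at most $a$ and are symmetric in copies $2,\ldots,M$. With $W$ acting on the first $t$ copies,
$$\langle\phi|\mathcal D|\psi\rangle=\langle\phi|W|\psi''\rangle-\langle\tilde\phi|W|\psi''\rangle.\tag{6}$$

In the first term, project the first $t$ copies of $\psi'$ and $\psi''$ onto $x$. Since $\langle z|u(x)\rangle\ge\delta$, we get
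$$\mathrm{Re}\langle\phi|W|\psi''\rangle\ge\delta(1-T\kappa)a^2-2T^{3/2}\sqrt\kappa\;a\,\|\Pi_*\psi\|.\tag{7}$$

In the second term, copy $1$ of $\tilde\phi$ lies in the range of $\Pi$. Expand according to the excitations among copies $2,\ldots,t$ of the bra and copies $1,\ldots,t$ of the ket.

- The term with no excitations vanishes, because $\Pi u(x)=0$.
- By symmetry of $\psi''$, the terms with a single excitation in the ket combine to apply $\Pi u'(x)$ to an excited first copy. They contribute at most $\eta\sqrt\kappa\,a$.
- The terms with at least two excitations in total contribute $O(T^2\kappa)a$.

There remain the terms with a single excitation in the bra, say at $j$. Dropping the projections onto $x$ on the other $t-2$ copies changes such a term by at most $T^{3/2}\kappa a$. It then equals $\langle\tilde\phi|(\Pi\Gamma_j)_{1j}\otimes\chi\rangle$, where $\chi=\langle x,x|_{1j}\psi''$ is symmetric in the remaining $M-2$ copies.

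By symmetry of $\tilde\phi$, we may average the position of the second leg of $\Pi\Gamma_j$ over $2,\ldots,M$. Each averaged vector has norm at most $T$. Two different ones have inner product at most $\|\Pi\Gamma_j\|^2\kappa$, since contracting copy $1$ leaves an operator of norm $\|\Pi\Gamma_j\|^2$ on one excited copy of $\chi$. The average therefore has norm at most $T/\sqrt{M-1}+\eta\sqrt\kappa/T$.

Summing over $j$ and collecting all terms,
$$|\langle\tilde\phi|W|\psi''\rangle|\le O\big(\eta\sqrt\kappa+T^2/\sqrt M+T^3\kappa\big)a=O(\eta\sqrt\kappa)\,a .$$
Together with (6) and (7), this gives
$$\delta a/2\le\|\mathcal D\psi\|+2\eta\|\Pi_*\psi\|+O(\eta\sqrt\kappa).$$
Squaring and using (4) and (5),
$$\mathbb E\,a^2=O(\eta^2\kappa/\delta^2).\tag{8}$$

*Step 4: such noise has little entropy.* Measure whether the first register has more than $\kappa M/4$ excitations. This cannot lower the entropy of $\sigma_v$, and the outcome carries at most one bit.

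By (4) and Markov's inequality, the outcome "more" has average probability at most $8\gamma/\kappa=\delta^2/(16\ell)$. The conditional state has rank at most $D^m$. This branch contributes at most $\delta^2m/16$.

In the other branch, the first register contributes at most $M\ell$. Measure the occupation numbers of the second register in a basis adapted to $\Pi$. Those outside the range of $\Pi$ take at most $r'\log(N+1)$ bits. Those inside have a prefix-free description with $\ell+1$ bits per particle and one final bit. Thus
$$\mathbb E\,S(\sigma_v)\le2+\frac{\delta^2m}{16}+M\ell+r'\log(km+1)+(\ell+1)N\,\mathbb E\,a^2 .$$
Since $N\le3\ell m/\gamma$, equation (8) bounds the last term by $O(\ell^3\eta^2m/\delta^4)$. This is at most $\delta^2m/16$ for small $c$. By (1), the total is less than $\delta^2m/4$, contradicting (3). ∎

**Auxiliary variables.** We will apply Theorem 1 to maps of a unit vector $X$ and $O(1)$ auxiliary vectors $y_i$ of norm at most one, all of dimension $2^{O(n)}$. Each map is a sum of $O(1)$ terms. A term applies an operator of norm at most $T$ to $X$ or $G(X)$ and $O(1)$ auxiliary kets, and contracts the result with $O(1)$ auxiliary bras.

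To put such a map in the required form, set
$$x=\big(\sqrt{1-1/t}\,X,\ \beta y_1,\ \beta y_2,\ldots,\ x_0,\ x_1\big),\qquad x_0=\beta=\Theta(t^{-1/2}),$$
where $x_1$ makes $x$ a unit vector. Multiply each term by $O(1)$ factors $x_0/\beta$ or $\bar x_0/\beta$, so that it has one more ket than bras. Then equalize degrees with powers of $\langle x|x\rangle$. The resulting operator has norm $\mathrm{poly}(T,t)$. Apart from a term of constant rank, the derivative grows by a factor $O(\sqrt t)$.

If $\|u\|\le B$, Theorem 1 therefore applies with $|\lambda|\le B$ and singular value threshold
$$\eta_0=\Theta\big(\delta^3/(B^2n^2\sqrt t)\big).\tag{9}$$
It will matter that $\eta_0$ depends on neither $T$ nor $r$.

## IV. Characterization for lists of vectors

We begin with two lemmas that serve both of our settings. The first says that matrices with similar Gram matrices differ by a rotation acting only where they disagree.

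**Lemma 2 (Alignment).** *Let $A,A'$ have $k$ columns and operator norm at most one, and let $\|A^\dagger A-A'^\dagger A'\|\le\tau\le1$. There are a projector $P$ of rank at most $k$ and a Hermitian $K=PKP$ with $\|K\|\le\pi$ such that*
$$\|e^{iK}A-A'\|\le5\sqrt\tau,\qquad\|P\nu\|\le\|\nu^\dagger(A-A')\|/\tau\quad\text{for all }\nu.$$

*Proof.* Let $P$ project onto the left singular vectors of $A-A'$ with singular values above $\tau$. This gives the second inequality, and $\|(I-P)(A-A')\|\le\tau$. The Gram matrices of $PA$ and $PA'$ thus differ by at most $3\tau$. Their square roots $|PA|$ and $|PA'|$ differ by at most $\sqrt{3\tau}$.

Take polar decompositions $PA=J|PA|$ and $PA'=J'|PA'|$, with $J,J'$ extended to co-isometries onto the range of $P$. The contraction $\Theta=J'J^\dagger$ satisfies $\|\Theta PA-PA'\|\le\sqrt{3\tau}$. On the range of $P$, write $\Theta=e^{iK}|\Theta|$. Then
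$$\|(I-|\Theta|)PA\|^2\le\|A^\dagger P(I-\Theta^\dagger\Theta)PA\|=\big\|(I-J'^\dagger J')|PA|\big\|^2\le3\tau,$$
because $I-J'^\dagger J'$ annihilates $|PA'|$. The total error is at most $2\sqrt{3\tau}+\tau$. ∎

The second lemma says that a low-rank Hessian forces an approximate symmetry.

**Lemma 3 (Invariance).** *Suppose there are bounded Hermitian matrices $R_X$ such that the maps $E\mapsto(H_X(E)-ER_X)b$, over all unit $X$ and $\|b\|\le1$, are almost low rank. Then there is a bounded $B$ with the following property. For every $\delta$ there is a set $\mathcal N$ of $2^{\mathrm{poly}}$ unit vectors such that*
$$|p(e^{iK}X)-p(X)|\le2\|K\|_1\Big(\delta+B\max_{\nu\in\mathcal N}\|P\nu\|\Big)$$
*for every unit $X$, projector $P$ and Hermitian $K=PKP$.*

*Proof.* Apply Theorem 1 to $u=G(X)b-Xb'$ on the set where $b'=R_Xb$. The auxiliary variables are $\bar b$ and a rescaling of $\bar b'$. They enter only as bras, so the derivative is the map in the hypothesis. We obtain
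$$G(X)b=XR_Xb+\lambda\nu+e,\qquad|\lambda|\le B,\quad\nu\in\mathcal N,\quad\|e\|\le\delta .$$

Diagonalize $K=\sum_j\omega_js_js_j^\dagger$. At a point $X$ of the path generated by $iK$,
$$\dot p=2\sum_j\omega_j\,\mathrm{Im}\big(s_j^\dagger G(X)X^\dagger s_j\big).$$
Use the decomposition with $b=X^\dagger s_j$. Its first term gives $b^\dagger R_Xb$, which is real. The others give at most $B\|P\nu\|+\delta$. Integrating proves the claim. ∎

Now let $X$ have columns $x_1,\ldots,x_C\in\mathbb C^d$, where $C=\mathrm{poly}(n)$ is a power of two. The case $C=1$ is an arbitrary $n$-qubit pure state. By *measurement data* we mean outcomes of random Clifford measurements on single copies of $|X\rangle$, applied either to all qubits or to the column register alone.

**Theorem 2.** *For a quantum algorithm on $t=\mathrm{poly}(n)$ copies of $|X\rangle$, the following are equivalent.*

*(a) Some classical access dequantizes $p$ generically.*

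*(b) At every unit $X$, we have $H_X(E)=ER_X+Z_X(E)$, where the $R_X$ are bounded Hermitian matrices and the operators $Z_X$ are almost low rank.*

*(c) For every $\epsilon$ there are $\tau=1/\mathrm{poly}$ and a set $\mathcal N$ of $2^{\mathrm{poly}}$ unit vectors with the following property. If two inputs agree within $\tau$ on all the numbers $\langle x_i|x_j\rangle$ and $\langle\nu|x_j\rangle$, $\nu\in\mathcal N$, then their acceptance probabilities agree within $\epsilon$.*

*(d) Measurement data from $\mathrm{poly}$ copies dequantize $p$ in every basis.*

*(e) SQ access to the vector $|X\rangle$ dequantizes $p$ in every basis, with $\mathrm{poly}$ accesses.*

*Proof.* Both (d) and (e) imply (a).

**(a) ⇒ (b).** We first pass from some bases to all bases. The parties share Haar-random unitaries $V_1,V_2,\ldots$. The algorithm sends the first index for which $UV_i^\dagger$ is a good basis, and the oracle uses $V_iX$. With high probability this costs $q+O(1)$ further bits.

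In the vector in subspace problem, Alice has a unit vector $w\in\mathbb R^{2k}$ and Bob has a $k$-dimensional subspace. They must decide whether $w$ lies in the subspace or in its orthogonal complement. Klartag and Regev [15] proved that this takes $\Omega(k^{1/3})$ bits of randomized two-way communication.

Fix $X$ and a unit vector $\xi\in\mathbb C^C$. Let $F$ be the orthogonal complement of the columns of $X$. For unit $w\in F$, put
$$X_w=\sqrt{1-\zeta^2}\,X+\zeta\,w\xi^T,\qquad h_\xi(w)=\langle w\xi^T|H_X|w\xi^T\rangle .$$
The part of $X_w^{\otimes t}$ with $j$ factors $w\xi^T$ has norm at most $(t\zeta^2)^{j/2}$. For $t\zeta^2\le1/4$, averaging over four phases gives
$$\frac14\sum_{a=0}^3p(X_{i^aw})=(1-\zeta^2)^tp(X)+\zeta^2h_\xi(w)+O(t^2\zeta^4).$$

Suppose the $k$th largest eigenvalue of $h_\xi$ exceeds the $k$th smallest by more than $\eta$. Embed $\mathbb R^{2k}$ in $F$. Bob chooses a unitary $U$ that fixes the columns of $X$, sends his subspace into the span of the top $k$ eigenvectors, and sends its complement into the span of the bottom $k$. Alice plays the oracle for the four inputs $X_{i^aw}$.

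Take $\zeta^2$ to be a small multiple of $\eta/t^2$, and $\epsilon=\zeta^2\eta/10$. Then $O(1)$ runs solve the problem, so $k=O(q^3)$. Hence $h_\xi$ is within $\eta$ of a scalar plus an operator of rank $O(q^3)$.

Polarize in $\xi$ and restore the directions spanned by the columns. This shows that $H_X$ is within $O(C\eta)$ of a right multiplication plus an operator of rank $O(C^2q^3)$. Define $R_X$ by the normalized partial trace of $H_X$ over $\mathbb C^d$. It is Hermitian, has norm at most $t^2$, and does not depend on $\eta$. The low-rank term changes it by only $\mathrm{poly}/d$. Either this is below $\eta$, or $d\le\mathrm{poly}$ and all ranks are polynomial anyway. This proves (b).

**(b) ⇒ (c).** Take $\mathcal N$ from Lemma 3, and let $X,X'$ agree as in (c). Apply Lemma 2 to $X,X'$ with parameter $C\sqrt\tau$. Then $\|P\nu\|\le\sqrt\tau$ for all $\nu\in\mathcal N$, and $\|e^{iK}X-X'\|_2\le5C\tau^{1/4}$. Therefore
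$$|p(X)-p(X')|\le2\pi C(\delta+B\sqrt\tau)+10tC\tau^{1/4}.$$
This is at most $\epsilon$ for inverse-polynomial $\delta$ and $\tau$.

**(c) ⇒ (d), (e).** It suffices to estimate the numbers in (c), with $U^\dagger\mathcal N$ in place of $\mathcal N$, and output $p(UX')$ for any unit $X'$ consistent with the estimates.

Classical shadows estimate $J$ observables of Frobenius norm at most one, each within $\tau'$, from $O(\log(2J)/\tau'^2)$ copies [13]. Shadows of the column register give the Gram matrix. Shadows of the whole state give all products $\langle\nu|x_i\rangle\langle x_j|\nu'\rangle$. Comparing with an overlap of largest modulus determines all overlaps within $O(\sqrt{\tau'})$, up to a common phase. Since $p$ ignores this phase, (d) follows.

Given SQ access to a unit vector $x$ and queries to a vector $y$, sample $i$ and output $y_i/x_i$. This has mean $\langle x|y\rangle$ and variance at most $\|y\|^2$ [3]. Every number in (c) is such an inner product, or its conjugate, with $x=|X\rangle$. Medians of means estimate them all from the same $\mathrm{poly}$ samples, proving (e). ∎

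## V. Characterization for matrices

Now let $X$ be $d\times d$. Its Gram matrix is too large to estimate, and known dequantizations use a sample of rows in its place.

**Definition 5 (Row sketch).** A *$\tau$-sketch* of $X$ is a matrix $Y$ with $\lceil10/\tau^2\rceil$ rows such that $\|Y\|_2=1$ and $\|Y^\dagger Y-X^\dagger X\|\le\tau$.

Sample $k$ rows by squared length and rescale each to length $k^{-1/2}$. Then $\mathbb E\|Y^\dagger Y-X^\dagger X\|_2^2\le1/k$ [5, 22], so this gives a $\tau$-sketch with probability at least $0.9$.

**Theorem 3.** *For a quantum algorithm on $t=\mathrm{poly}(n)$ copies of the matrix state $|X\rangle$, the following are equivalent.*

*(a) SQ access to the matrix dequantizes $p$ generically.*

*(b) At every unit $X$,*
$$H_X(E)=\alpha_XE+L_XE+ER_X+Z_X(E),$$
*where $\alpha_X$ is real, $L_X$ and $R_X$ are Hermitian, all three are bounded, and $L_X,R_X,Z_X$ are almost low rank.*

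*(c) For every $\epsilon$ there are $\tau,\sigma=1/\mathrm{poly}$, a set $\mathcal N$ of $2^{\mathrm{poly}}$ unit vectors, and a set $\mathcal M$ of $2^{\mathrm{poly}}$ unit matrices with the following property. If two inputs have $\tau$-sketches for which*
$$YY^\dagger,\qquad Y\nu,\qquad\nu^\dagger XY^\dagger,\qquad\langle\mu|X\rangle\qquad(\nu\in\mathcal N,\ \mu\in\mathcal M)\tag{10}$$
*agree within $\sigma$, then their acceptance probabilities agree within $\epsilon$.*

*(d) SQ access dequantizes $p$ in every pair of bases by sampling rows and estimating inner products. Only the number of accesses, which is $\mathrm{poly}$, and the final processing depend on $p$.*

*Proof.* Clearly (d) implies (a). Each entry in (10) is an inner product between a row of $X$, or $|X\rangle$ itself, and a vector that we can query. So (c) implies (d) as in Theorem 2. A change of bases only rotates $\mathcal N$ and $\mathcal M$.

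**(a) ⇒ (b).** We use a Gaussian distinguishing argument, in the manner of [7]. Fix a unit $X_0$ and $\eta>0$. We may assume that $d$ exceeds any fixed polynomial in $n/\eta$ needed below, since otherwise all ranks are polynomial.

Let $f(X)=p(X/\|X\|_2)$, and let $h$ be its complex Hessian at $X_0$. It differs from $H_{X_0}$ by a scalar and an operator of rank at most two, each of norm $O(t^2)$. For an operator on $\mathbb C^d\otimes\mathbb C^d$, write
$$[\Delta]=|\mathrm{tr}\,\Delta|+\|\mathrm{tr}_1\Delta\|_2+\|\mathrm{tr}_2\Delta\|_2+\|\Delta\|_2 .$$

Suppose $h$ is more than $\eta$ away from every sum $\alpha I+L\otimes I+I\otimes R+Z$ of Hermitian terms with $|\alpha|,\|L\|_2,\|R\|_2,\|Z\|_2\le\Lambda$. We will show that $\Lambda\le\mathrm{poly}$. Convex separation gives a Hermitian $\Delta$ with
$$\|\Delta\|_1\le1,\qquad\mathrm{tr}(h\Delta)\ge\eta+\Lambda[\Delta].$$
In particular $[\Delta]=O(t^2/\Lambda)$.

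Split $\Delta=\Delta_+-\Delta_-$ into positive and negative parts. Let $X_\pm=X_0+\zeta W_\pm$, where $W_\pm$ is a circular complex Gaussian with covariance $\Delta_\pm+I/d^2$. Taylor's theorem gives
$$\mathbb Ef(X_+)-\mathbb Ef(X_-)\ge\zeta^2\eta-O(t^3\zeta^3)\ge\zeta^2\eta/2\tag{11}$$
when $\zeta$ is a small multiple of $\eta/t^3$. Let $\epsilon$ be a small multiple of this gap. Let $q=\mathrm{poly}$ be the cost of estimating $f$ within $\epsilon$, with failure probability $\epsilon$.

*Choice of bases.* Let $M$ be a $d\times d$ matrix with entries in a Hilbert space, and let $g$ be a standard complex Gaussian vector. The form $g^\dagger Mg$ has root mean square norm at most $\|\mathrm{tr}M\|+\|M\|_2$. By Gaussian hypercontractivity, it has exponential tails on that scale. Normalizing $g$ and polarizing gives the same tail bound, with the scale divided by $d$, for each entry of $M$ in a Haar-random basis, outside an event of probability $e^{-\Omega(d)}$.

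Apply this to the first tensor factor, keeping track of the Frobenius norms and traces of the blocks, and then to the second. With probability above $1-2^{-q}$, every entry of each $M\in\{\Delta,\ |\Delta|,\ |X_0\rangle\langle X_0|\}$ is $O((n+q)^2)[M]/d^2$. We can thus choose such bases among those in which the dequantization works, and we use them from now on.

Except with probability $\epsilon$, the inputs $X_\pm$ are then *flat*: all entries have modulus at most $\Phi/d$, and all rows have squared norm at least $1/(\Phi d)$. The lower bound comes from the isotropic noise. Here $\Phi=\mathrm{poly}$ does not depend on $\Lambda$.

*On flat inputs, entry queries suffice.* Let $\tau$ be a small inverse polynomial. With high probability, a polynomial sample of columns defines numbers $w_i$, each computable by queries, that exceed the squared row norms by between $0$ and $\tau/d$. A sample of rows gives a number $w$ exceeding $\sum_iw_i$ by between $0$ and $\tau$.

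Choose a hidden row and column uniformly at random. Increase the hidden row's $w_i$ so that the sum is $w$. Then enlarge the entries in the hidden column so that each row has its prescribed squared norm. The resulting matrix $\widetilde X$ is within $\sqrt{2\tau}$ of $X$, so $|f(\widetilde X)-f(X)|=O(t\sqrt{\Phi\tau})$.

Simulate SQ access to $\widetilde X$ while ignoring the hidden changes. Answer entry queries from $X$, answer norm queries from $w_i$ and $w$, and produce samples by rejection. Each access deviates with probability $O(\Phi\tau+1/d)$. We obtain an estimator in $[0,1]$ whose mean is within $O(\epsilon)$ of $f$ on flat inputs. It makes $q'=\mathrm{poly}$ entry queries, with $q'$ independent of $\Lambda$.

*Entry queries cannot distinguish the inputs.* On any $q'$ entries, the covariances of $dW_+$ and $dW_-$ are both at least $I$ and differ in norm by $\mathrm{poly}/\Lambda$. So on every transcript whose answers have modulus at most $\Phi/d$, the likelihood ratio is $e^{\pm\mathrm{poly}/\Lambda}$. This holds for adaptive queries too, since the likelihood of a transcript is the density of the entries it contains. The two transcript distributions are therefore within $O(\epsilon)+\mathrm{poly}/\Lambda$. By (11), $\Lambda\le\mathrm{poly}$.

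Finally, let $\alpha_X$ be the normalized trace of $H_X$. Obtain $L_X$ and $R_X$ from its normalized partial traces after subtracting $\alpha_X$, and let $Z_X$ be the remainder. These are bounded and independent of $\eta$. By the above, $L_X,R_X,Z_X$ are within $O(\eta+\mathrm{poly}/\sqrt d)$ of operators of polynomial Frobenius norm. This proves (b).

**(b) ⇒ (c).** We first show that for every $\delta$ there is a set $\mathcal M$ of $2^{\mathrm{poly}}$ unit matrices such that, at every unit $X$,
$$G(X)=\alpha_XX+F_0+\lambda\mu+e.\tag{12}$$
Here $\|F_0\|_1\le\mathrm{poly}$, $\lambda$ is bounded, $\mu\in\mathcal M$ and $\|e\|_2\le2\delta$.

Put $F=G(X)-\alpha_XX$, which has bounded Frobenius norm. Take $\eta_0$ from (9). Choose $r=\mathrm{poly}$ so that $L_X,R_X,Z_X$ are within $\eta_0/10$ of rank $r$. Then choose $\theta_0=1/\mathrm{poly}$ with $\theta_0\sqrt r\le\min(\eta_0,\delta)/10$.

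Let $P$ and $Q$ project onto the left and right singular vectors of $F$ with singular values above $\theta_0$, and put $F_0=PF=FQ$. Choose projectors $P_1\perp P$ and $Q_1\perp Q$ of rank at most $r$, so that $P+P_1$ and $Q+Q_1$ contain the ranges of the rank-$r$ approximations of $L_X$ and $R_X$. Set
$$u=(I-P-P_1)\,F\,(I-Q-Q_1).$$
Then $\|F-F_0-u\|_2\le2\theta_0\sqrt r\le\delta$.

Write each of $P,P_1,Q^T,Q_1^T$ as $AA^\dagger$, padding with zero columns to fix the sizes. Treat these four frames and $\alpha_X$ as auxiliary variables, each rescaled separately to norm at most one. The derivative of $u$ has the following parts.

- In $X$, it is within $3\eta_0/10$ of rank $r$.
- In $\alpha_X$, it has rank at most one.
- In the frames of $P$ and $Q^T$, it vanishes, since $PF(I-Q-Q_1)=0$ and $(I-P-P_1)FQ=0$.
- In each of the other two rescaled frames, it has norm at most $\theta_0\sqrt r$.

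Theorem 1 now gives (12).

Next we show that for a suitable $\theta=1/\mathrm{poly}$, any unit matrices $X',X''$ satisfy
$$\|X''-X'\|\le\theta,\quad\max_{\mu\in\mathcal M}|\langle\mu|X''-X'\rangle|\le\theta\quad\Longrightarrow\quad|p(X'')-p(X')|\le\epsilon/2.\tag{13}$$
Put $E=X''-X'$. If $\|E\|_2\le\epsilon/(4t)$, the Lipschitz bound suffices. Otherwise, note that $X'$ and $X''$ differ only in the phase of their component along $E$. Rotating this phase gives a path on the sphere of length at most $\pi$, whose velocity is a complex multiple of $E$. The first term of (12) contributes nothing along this path. The others change $p$ by at most $4\pi\delta+\theta\cdot\mathrm{poly}$. Taking $\delta=\epsilon/100$, and then $\theta$ small, proves (13).

Now take $\tau$ to be a small multiple of $\theta^8$, and put $k=\lceil10/\tau^2\rceil$. Choose an inverse polynomial $\delta_1\ll\theta\epsilon/k$. Lemma 3 applies with $\alpha_XI+R_X$ in place of $R_X$. After transposition, it also applies to rotations on the right. Let $\mathcal N$ contain both resulting sets at accuracy $\delta_1$, their conjugates, and all singular vectors of members of $\mathcal M$ with singular values above $\delta_1$.

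Suppose $(X,Y)$ and $(X',Y')$ agree in (10) within $\sigma\le\tau$. The Gram matrix of $XY^\dagger$ is within $\tau$ of $(YY^\dagger)^2$. We may therefore apply Lemma 2 to $XY^\dagger,X'Y'^\dagger$ with parameter $4\tau$, and to $Y^\dagger,Y'^\dagger$ with parameter $\tau$. This gives unitaries with
$$\|UXY^\dagger-X'Y'^\dagger\|\le10\sqrt\tau,\qquad\|VY^\dagger-Y'^\dagger\|\le5\sqrt\tau .$$
Each acts on a subspace of dimension at most $k$, onto which every $\nu\in\mathcal N$ has projection at most $\sigma/\tau$. For $X''=UXV^\dagger$, Lemma 3 and the choice of $\mathcal N$ give
$$|p(X'')-p(X)|\le4\pi k(\delta_1+B\sigma/\tau),\qquad|\langle\mu|X''-X\rangle|\le4(\sqrt k\,\delta_1+\sigma/\tau).$$
For small inverse-polynomial $\sigma$, these are at most $\epsilon/2$ and $\theta-\sigma$.

It remains to bound $E=X''-X'$. We have $\|EY'^\dagger\|\le15\sqrt\tau$, and
$$E^\dagger E\preceq2X''^\dagger X''+2X'^\dagger X'\preceq4Y'^\dagger Y'+O(\sqrt\tau)I .$$
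Hence $\|E\|^4=\|E(E^\dagger E)E^\dagger\|=O(\sqrt\tau)$, so $\|E\|\le\theta$. Applying (13) gives $|p(X)-p(X')|\le\epsilon$. ∎

## VI. Comments on measurement data

The oracle in Theorem 2(d) can be implemented in polynomial time from single copies of $|X\rangle$. In that setting, imposing the criterion of [1] therefore removes no generic dequantization. Exact amplitudes, conjugation and adaptive queries all become unnecessary.

The Hessian condition can be checked without finding the vectors in $\mathcal N$. Consider the six-copy stabilizer test [23], for which
$$p(x)=\frac12\|x\|^{12}+\frac1{2d}\sum_P\langle x|P|x\rangle^6,$$
with $P$ ranging over Pauli operators. At a unit vector,
$$H_x=3I+15|x\rangle\langle x|+\frac3d\sum_P\langle P\rangle^5P+\frac{15}d\sum_P\langle P\rangle^4P|x\rangle\langle x|P .$$
Since $\sum_P\langle P\rangle^2=d$, we have $\|H_x-3I\|_2\le33$. Theorem 2 shows that this collective test can be estimated from $\mathrm{poly}(n,1/\epsilon)$ classical shadows, in any basis.

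The algorithms in [1] receive separate copies of $|x_1\rangle,\ldots,|x_C\rangle$. Such an algorithm defines one for $|X\rangle$: measure the column register of polynomially many copies, and reject unless every column appears often enough. This multiplies the acceptance probability by a function of the column norms, which an oracle can announce. For equal norms the factor is a known number that we can make at least $1/2$. So a generic dequantization with separate inputs, by any access, also yields (c) and (e).

Statement (d), however, refers to copies of the joint state. Estimating the overlap of two states that are measured separately takes exponentially many copies [24].

## VII. Discussion

We have characterized generic dequantization of acceptance probabilities in terms of data access. For polynomially many vectors, randomized measurements match every classical oracle. For square matrices, row sampling and inner product estimation match every SQ algorithm. In each case, an algorithm that escapes dequantization does so for a local reason: its Hessian has a high-rank part that is not of the permitted form.

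The two theorems allow different Hessians. For square $X$, the purity $\mathrm{tr}(X^\dagger X)^2$ has Hessian $E\mapsto2XX^\dagger E+2EX^\dagger X$. This satisfies Theorem 3, although it can be far from any scalar plus a low-rank operator. Theorem 3 makes no claim about single-copy measurements, and so is consistent with the advantage for principal component analysis in [6].

Our results do not bound classical running time, and they do not cover state outputs or dequantizations valid only under a promise or at one fixed accuracy. They also leave special bases open. Measuring the first qubit, for example, is trivial with SQ access in the computational basis, but its Hessian has two exponentially large eigenspaces. Whether a condition on the Hessian characterizes multi-copy dequantization in a fixed basis is a natural next question.
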